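# Maximum matching on diluted hypercubic lattices: the transition at average degree e in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum matchings of bond percolation on the nearest-neighbour lattice $\mathbb Z^d$, when $d$ is large and the average degree is close to a constant $c$. A vertex is *unfrozen* if arbitrarily distant boundary conditions decide whether every maximum matching covers it. For $c<e$ and large $d$, we prove that almost surely no vertex is unfrozen. For $c>e$ and large $d$, the unfrozen vertices have positive density. As $d\to\infty$, this density converges to the order parameter $p_3(c)$ that Zhou and Ou-Yang obtained for random graphs.

## Introduction

Maximum matchings of a sparse random graph change character at average degree $c=e$. Below this value, repeated removal of leaves solves the problem up to $o(n)$ vertices. Above it, an extensive core remains [2–4]. Zhou and Ou-Yang [1] described the change through a cavity field, which records whether a vertex must be covered. In their solution, this field varies from state to state on a fraction $p_3$ of the vertices, and $p_3>0$ exactly when $c>e$. They read this as a glass transition. Later work found the counting of matchings to be replica symmetric [5,6], but on the limiting tree the dependence of the field on the boundary is real.

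The calculation in [1] assumes that the fields at the neighbours of a vertex are independent. Its authors noted that this fails on lattices, and they closed by naming lattices as the next challenge. The *size* of a maximum matching is a local quantity, and it is known to approach the random graph value on percolated regular graphs of large degree [6,7]. That does not give a phase transition in any fixed dimension. The lattice is bipartite, so local excesses of one sublattice act like a random field, which could destroy the order at large distances.

Basu, Holroyd, Martin and Wästlund [8] related boundary dependence of matchings to draws in the game Trap. They excluded draws on certain lattices with very unbalanced site dilution, and asked whether draws occur under balanced dilution. Simulations of site-diluted lattices show a transition in three dimensions [9]. In two dimensions, site dilution destroys sublattice order in the hard-core model [10]. The classical proofs of order in a random field [11,12] perturb a system that is already ordered. At average degree near $e$, almost all lattice edges are missing, and no such system is available.

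We prove that the transition nevertheless occurs on $\mathbb Z^d$ for all large $d$, and that its location and order parameter converge to those of [1]. The proof uses a sequence of convex relaxations, modelled on balanced loads [13]. Insertion of a single edge, in the spirit of [14], shows that the interfaces created at each new scale are rare. An $\ell^1$ contraction property shows that they are too weakly correlated to form walls. The symmetry between the sublattices then forces most of the core to stay unfrozen.

## Model and main result

Let $G$ be the graph on $\mathbb Z^d$ in which each nearest-neighbour edge is open independently with probability $p$. For a finite graph $H$, write $\nu(H)$ for its matching number and $\alpha(H)$ for its independence number. The cavity field is
$$h(v;H)=\nu(H-v)-\nu(H).$$
It equals $-1$ if every maximum matching covers $v$, and $0$ otherwise. Call $v$ **frozen** if $h(v;G[\Lambda])$ is the same for all finite sets $\Lambda$ containing a sufficiently large box. Let $\Theta(d,p)$ be the probability that the origin is not frozen.

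Let $p_2$ be the smallest solution of $x=\exp(-ce^{-cx})$ in $[0,1]$, and put
$$p_1=1-e^{-cp_2},\qquad p_3=1-p_1-p_2 .$$
Then $p_3>0$ if and only if $c>e$ [2].

**Theorem.** *Let $p=p(d)$ satisfy $2dp\to c\in(0,\infty)$ as $d\to\infty$.*

1. *If $c<e$, then $\Theta(d,p)=0$ for all large $d$.*
2. *If $c>e$, then $\Theta(d,p)>0$ for all large $d$.*
3. *For every $c$, we have $\Theta(d,p)\to p_3(c)$.*

In particular $2d\cdot\inf\{p:\Theta(d,p)>0\}\to e$.

The fields obey the recursion of the game Trap [8, Proposition 4]:
$$h(v;H)=0\iff h(w;H-v)=-1\ \text{ for every neighbour $w$ of $v$}. \tag{1}$$
A forced win on $G$ takes a bounded number of moves, so it freezes the starting vertex. Part 2 therefore also gives draws in Trap on bond-diluted $\mathbb Z^d$.

**The limiting tree.** The *$t$-ball* of $v$ consists of the open edges with an end at $G$-distance less than $t$ from $v$. As $d\to\infty$, the balls of any fixed number of distinct sites converge to those of independent Poisson($c$) Galton–Watson trees.

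On this tree, give a vertex type $0$ once all its children have type $-1$, and type $-1$ once some child has type $0$. Vertices never assigned a type have type $*$. The types $-1,0,*$ have probabilities $p_1,p_2,p_3$. By (1), a vertex whose type is decided inside a tree-like ball is frozen. Hence
$$\limsup_{d\to\infty}\Theta(d,p)\le p_3. \tag{2}$$

**Leaf removal.** One round deletes all isolated vertices, all leaves, and all neighbours of leaves. Let $K_t$ be the set left after $t$ rounds. Membership in $K_t$ is determined by the $2t$-ball. Adding an edge between two vertices of $K_t$ does not change $K_t$.

The vertices deleted in a round split into isolated vertices and stars. Consequently, in a finite graph $H$, the difference $\nu(H)-\nu(H[K_t])$ is the number of deleted stars. Also, every independent set $I$ satisfies
$$\alpha(H[K_t])-|I\cap K_t|\le\alpha(H)-|I|. \tag{3}$$

On the tree, $K_t$ decreases to the *core* [2]. The root is in the core when it has no child of type $0$ and at least two of type $*$. Let $\rho$ be the probability of this event. If $c>e$, then $\rho>0$, and the core component of a core root is a unimodular Galton–Watson tree. With $\kappa=cp_3$, its degree and offspring generating functions are
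$$\Phi(s)=\frac{e^{\kappa s}-1-\kappa s}{e^\kappa-1-\kappa},\qquad \phi(s)=\frac{\Phi'(s)}{\Phi'(1)}=\frac{e^{\kappa s}-1}{e^\kappa-1}.$$

**Conventions.** In the next three sections $c>e$. Unless stated otherwise, we work there on a $d$-dimensional torus of even side with $n$ sites, where $n$ is chosen large after all other parameters. Constants $C$ depend only on $c$. For a random set $X$, put $\operatorname{dens}X=\mathbb E|X|/n$. Distances without the prefix $G$ are $\ell^1$ distances.

Let $\sigma=1$ on even sites and $\sigma=-1$ on odd sites. An edge $uv$ is always written with $u$ even, and $\nabla f(uv)=f(v)-f(u)$. A set $X$ is **closed** if $\nabla 1_X\ge0$ on every open edge. It **cuts** the edges with $\nabla1_X=1$.

The even sites of a closed set $X$, together with the odd sites outside it, form an independent set $I(X)$ of size $n/2+\sum_X\sigma$. Every independent set arises in this way. Put $\operatorname{def}X=\alpha(G)-|I(X)|$.

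## Cavity calculation on the core

The first step is to show that a nearly optimal closed set cuts few core edges.

**Lemma 1.** *For every $\eta>0$ there is $M$ such that, for all large $t$ and then all large $d$, every random closed set $X$ satisfies*
$$\mathbb E\,\#\{\text{edges of }G[K_t]\text{ cut by }X\}\le\eta n+M\,\mathbb E\operatorname{def}X .$$

*Proof.* On the core tree with root $o$, and for $\omega>0$, consider the monomer–dimer equations
$$\tau_{v\to w}=\Big(\omega+\sum_{y\sim v,\ y\ne w}\tau_{y\to v}\Big)^{-1},\qquad \chi_{vw}=\frac{\tau_{v\to w}\tau_{w\to v}}{1+\tau_{v\to w}\tau_{w\to v}} .$$
Start the iteration from $0$. The even and odd iterates converge to limits $\tau^-\le\tau^+$. With $S^\pm=\sum_w\tau^\pm_{w\to o}$,
$$\sum_{w\sim o}\frac{\tau^\pm_{w\to o}\tau^\mp_{o\to w}}{1+\tau^\pm_{w\to o}\tau^\mp_{o\to w}}=\frac{S^\pm}{\omega+S^\pm}.$$
By mass transport the two left sides have the same mean. So $\tau^+=\tau^-$, and $\chi(o):=\sum_w\chi_{ow}=S^+/(\omega+S^+)$.

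Let $\omega\to0$ along a sequence on which the tree, marked by $\tau\in[0,\infty]$ and $\chi\in[0,1]$, converges in law. The limit satisfies $\tau=1/\sum\tau_i$, the equation found in [1]. We claim that $0<\tau<\infty$ almost surely.

Put $a=\mathbb P(\tau=\infty)$, $b=\mathbb P(\tau=0)$ and $\psi=1-\phi$. Then $1-a=\psi(b)$ and $b=\psi(1-a)$. The derivative of $\psi\circ\psi$ is strictly log-concave, so this map has at most three fixed points. They are $0$, $1$ and the fixed point $b_*$ of $\psi$. The value $b=1$ would give $a=1$, which is impossible.

Suppose $b=b_*$, so that $a+b=1$. A vertex with at least two infinite incoming messages has total weight $\chi=1$. All this weight lies on edges to vertices whose incoming messages all vanish. Mass transport gives
$$1-\Phi(b)-(1-b)\Phi'(b)\le\Phi(b).$$
This says $\Psi(b_*)\ge0$, where, following [6],
$$\Psi(s)=\Phi(s)+\Phi(\psi(s))+(1-s)\Phi'(s)-1 .$$
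However, $\Psi(0)=0$ and $\Psi'(s)=\Phi''(s)\big(\psi(\psi(s))-s\big)$. This derivative is negative on $(0,b_*)$, because $(\psi\circ\psi)'(0)=\kappa^2e^\kappa/(e^\kappa-1)^2<1$. The contradiction proves $a=b=0$.

Thus in the limit $\chi(o)=1$, and $\chi_e>0$ on every edge. Choose, in this order: $M$ large, $\omega$ small along the sequence, a large finite number of iterations, $t$ large, and $d$ large. Run the iteration on $G[K_t]$. By local convergence, the resulting weights satisfy
$$\mathbb E\,\#\{e:\chi_e<1/M\}\le\frac{\eta n}2,\qquad \mathbb E\sum_{w\in K_t}|1-\chi(w)|\le\frac{\eta n}{2M}.$$
With $I=I(X)$, we have
$$\sum_e\chi_e\nabla1_X(e)=\tfrac12\sum_{K_t}\chi(w)-\sum_{I\cap K_t}\chi(w)\le\tfrac12|K_t|-|I\cap K_t|+\sum_{K_t}|1-\chi(w)| .$$
The graph is bipartite, so $\alpha(G[K_t])\ge|K_t|/2$. Now (3) gives the lemma. ∎

## Convex relaxations and their interfaces

Let $0\le\delta,\lambda\le1/2$, and let $\xi$ be a real function on the vertices, called the *source*. Let $g$ be the unique minimiser of
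$$\sum_w\Big(\tfrac12g(w)^2-(\sigma(w)+\xi(w))g(w)\Big)+\delta\sum_{e\text{ open}}(\lambda-\nabla g(e))_+$$
subject to $\nabla g\ge0$ on open edges. It is characterised by the existence of a flow $x\ge0$ on the open edges such that
$$g(w)=\sigma(w)+\xi(w)-\sigma(w)\sum_{e\ni w}x_e,$$
$$x_e\ge\delta\text{ if }\nabla g(e)<\lambda,\qquad x_e\le\delta\text{ if }\nabla g(e)>0,\qquad x_e=0\text{ if }\nabla g(e)>\lambda. \tag{4}$$
For every function $f$, summation by parts gives
$$\sum_e x_e\nabla f(e)=\langle g-\sigma-\xi,\,f\rangle. \tag{5}$$
Write $(g^*,x^*)$ for the solution with $\delta=0$ and $\xi=0$.

**Lemma 2.**

*(a) The minimiser is increasing in $\xi$, and $\|g-g'\|_1\le\|\xi-\xi'\|_1$.*

*(b) Opening an edge $uv$ does not increase $g(u)$ and does not decrease $g(v)$. If $|\xi|\le\delta$, it changes $g$ by at most $4$ in $\ell^1$.*

*(c) We have $\sum_ex^*_e\nabla g(e)+\frac12\|g-g^*\|_2^2\le\delta\lambda|E(G)|+\frac12\|\xi\|_2^2$.*

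*Proof.* By (4), $\nabla g(e)>\nabla g'(e)$ implies $x_e\le x'_e$. Apply (5) to the indicator of $B=\{g>g'\}$. This gives
$$\sum_B(g-g')\le\sum_B(\xi-\xi'), \tag{6}$$
which proves (a).

The solution with $uv$ open is the solution without it, with the extra source $x_{uv}(1_v-1_u)$. This source leaves $\sum g$ unchanged. If $g$ changes at all, (6) shows that the set where it increases contains $v$, and the set where it decreases contains $u$. If $x_{uv}>0$ and $|\xi|\le\delta$, adding the equations at $u$ and $v$ gives $2x_{uv}\le2+2\delta+\lambda\le4$. This proves (b).

Finally, (5) and $x^*\nabla g^*=0$ give
$$\sum x\nabla g^*+\sum x^*\nabla g+\|g-g^*\|_2^2=\sum x\nabla g+\langle\xi,g-g^*\rangle .$$
Here $x_e\nabla g^*(e)\ge0$ and $x_e\nabla g(e)\le\delta\lambda$, so (c) follows. ∎

**Scales.** Let $1/\gamma_1$ be a large integer and put $\gamma_{j+1}=\gamma_j^5$. At scale $j$, with $\gamma=\gamma_j$, take
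$$\delta=\gamma^8,\qquad\lambda=\gamma^{12},\qquad m=\gamma^{-6}.$$
Give each site an independent uniform label in $\{1,\dots,m\}$. Let $g^0$ be the minimiser with no source. For $1\le k\le m$, let $g^{\pm k}$ be the minimiser with source $\pm\delta$ on the sites of label $k$. For a threshold $\theta\in[\lambda/8,\lambda/4]$, define
$$A^k=\{g^k>\theta\},\quad X^i=\bigcup_{k=0}^iA^k,\quad A^+=X^m,\quad A^-=\bigcup_{k=0}^m\{g^{-k}<-\theta\}.$$
A subscript $j$ will indicate the scale. The sets $X^i$ and $(A^-)^c$ are closed. A unit translation exchanges the parities, and so exchanges $g^k$ with $-g^{-k}$ in law. We call this the *mirror symmetry*.

We can fix a deterministic $\theta$ such that
$$\mathbb E\sum_{k=0}^m\sum_ex^*_e\nabla1_{A^k}(e)\le C\gamma^2n, \tag{7}$$
$$\operatorname{dens}(A^k\setminus A^0)\le C\gamma^2\quad\text{for every }k, \tag{8}$$
$$\operatorname{dens}\{w:|g^k(w)-\theta|\le\gamma^{20}\text{ for some }k\ge0\}\le C\gamma^2. \tag{9}$$
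To see this, average over $\theta$. By Lemma 2, the three averages are at most $C(m\delta+\delta^2/\lambda)n$, $8\delta/(m\lambda)$ and $Cm\gamma^{20}/\lambda$. The left side of (8) is the same for all $k\ge1$, so Markov's inequality gives a common $\theta$.

Put $\Sigma_j=(A_j^+\cup A_j^-)^c$ for $j\ge1$. These sites can absorb a source $\pm\delta_j$ while $g$ stays very small.

Let $\Sigma_0=K$ be the set of $w\in K_t$ such that every vertex within $G$-distance $2t$ of $w$ has degree at most $\log d$. For fixed $t$ we have $\operatorname{dens}(K_t\setminus K)\to0$. For large $d$, changing one edge changes $K$ in at most $d$ sites.

The next lemma concerns *all* lattice edges, whether open or not.

**Lemma 3.** *Let $X$ be $X_j^i$ or $(A_j^-)^c$, and let $uv$ be a lattice edge. For $j\ge2$,*
$$\mathbb P(u,v\in\Sigma_{j-1},\ u\notin X,\ v\in X)\le C\gamma_{j-1}^2 .$$
*For $j=1$, the probability is below any prescribed positive constant if $t$ is large, $\gamma_1$ is small, and then $d$ is large.*

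*Proof.* By mirror symmetry we may take $X=X_j^i$. Suppose the event occurs, and open $uv$ if it is not open already. By Lemma 2(b), the new set $X$ still cuts $uv$.

Let $j\ge2$. Let $g,x,\delta,\lambda,\theta$ refer to the problem without source at scale $j-1$. We claim that $x_{uv}\ge\delta$ in the new graph. If the edge was already open, then $\nabla g(uv)\le2\theta<\lambda$, and (4) applies. Otherwise, suppose $x_{uv}<\delta$. The new $g$ solves the old problem with source $x_{uv}(1_v-1_u)$. Since $u,v\in\Sigma_{j-1}$ in the old graph, Lemma 2(a) gives $g(v)\le\theta$ and $g(u)\ge-\theta$. This contradicts (4).

The probability in the lemma is therefore at most
$$\frac1p\,\mathbb P(uv\text{ is open and cut},\ x_{uv}\ge\delta)\le\frac C{\delta n}\,\mathbb E\sum_ex_e\nabla1_X(e).$$
Here we used that the parity-preserving automorphisms act transitively on edges. By (5),
$$\sum x\nabla1_X=\sum x^*\nabla1_X+\langle g-g^*,1_X\rangle .$$
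By (7) and Lemma 2(c), its mean is at most $C(\gamma_j^2+\sqrt{\delta\lambda})n=2C\gamma_{j-1}^{10}n$. Dividing by $\delta n$ gives the bound.

For $j=1$, the opened edge is a cut edge of $G[K_t]$. By the same comparison and Lemma 1, it suffices to show $\mathbb E\operatorname{def}X\le C\gamma_1^2n$. Every closed set $Y$ satisfies
$$\sum_Y\sigma=\sum_Yg^*-\sum x^*\nabla1_Y\le\sum (g^*)_+ .$$
Write $X=\{\bar g>\theta\}$ with $\bar g=\max_{0\le k\le i}g^k$. Then
$$\operatorname{def}X\le\theta n+\|\bar g-g^*\|_1+\sum x^*\nabla1_X .$$
Summing Lemma 2(c) over $k$ gives $\mathbb E\|\bar g-g^*\|_2^2\le C(m\delta\lambda+\delta^2)n$. Together with (7), this completes the proof. ∎

A **field** is a function $Z$ on the sites that is determined by the edges and labels and commutes with even translations. It has **sensitivity** at most $s$ if changing one edge, or the labels of one site, changes it by at most $s$ in $\ell^1$.

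**Lemma 4.** *For such a field and deterministic weights $a$,*
$$\operatorname{Var}\sum_wa(w)Z(w)\le Cs^2\|a\|_2^2 .$$

*Proof.* Let $\Delta_i$ be the change caused by resampling variable $i$. By the Efron–Stein and Cauchy–Schwarz inequalities, the variance is at most
$$s\sum_wa(w)^2\sum_i\mathbb E|\Delta_iZ(w)| .$$
The inner sum depends only on the parity of $w$. Its total over $w$ is at most $s(2pd+1)n$, so it is at most $Cs$. ∎

## The unfrozen phase

Define a directed graph $\mathcal D$ on $K$. It has an *open arc* $u\to v$ for each open edge $uv$, and a *return arc* $v\to u$ for each lattice edge $uv$. The following local statement is proved in the appendix.

**Lemma 5.** *For every large even $r$ there is $\eta\in(0,1/r)$ such that the following holds for all large $t$ and then all large $d$.*

*Let $\mathcal N$ be a random set of lattice edges with $\mathbb P(e\in\mathcal N)\le2\eta$. Suppose the law of $(G,\mathcal N)$ is invariant under parity-preserving automorphisms. Let $u,u'$ be even sites such that $u'-u$ has exactly two or four nonzero coordinates, each equal to $\pm1$.*

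*Then, outside an event of probability $r^{-5}$, if $u,u'\in K$ then some closed directed walk in $\mathcal D$ visits both, stays within distance $2r+1$ of $u$, and uses no return arc from $\mathcal N$.*

We choose the parameters in the order $r,\eta,t,\gamma_1,d$, with $\gamma_1\le\eta/2$. Put $S_j=\Sigma_0\cap\dots\cap\Sigma_j$. For $J\ge1$ and $0\le i\le m_J$, define
$$U_{J,i}=\bigcup_{1\le j<J}(S_{j-1}\cap A_j^+)\ \cup\ (S_{J-1}\cap X^i_J).$$

**Proposition 6.** *For all large $d$, every $J$ and $i$, and all large $n$, the set $U=U_{J,i}$ satisfies*
$$\min\{\operatorname{dens}U,\ \operatorname{dens}(K\setminus U)\}\le Cr^{-1/2}.$$

The required size of $d$ does not depend on $J$.

*Proof.* **Step 1: the boundary of $U$.** Let $a\in U$ and $b\in K\setminus U$. Let $j<J$ be the first scale at which one of them leaves $S_j$, and take $j=J$ if there is none. Both sites lie in $\Sigma_{j-1}$.

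If $j=J$, then $X_J^i$ contains $a$ but not $b$. If $j<J$, then $b\notin A_j^+$. In that case either $a\in A_j^+$, or else $a\in S_j$ and $b\in A_j^-$. In every case, one of the closed sets of Lemma 3 contains $a$ but not $b$.

Hence no open arc leaves $U$. A return arc $v\to u$ can leave $U$ only if one of the corresponding events of Lemma 3 occurs. Let $\mathcal E_j(uv)$ be the union of those at scale $j$.

We replace these events by Lipschitz functions. The event $\mathcal E_j(uv)$ says that the vector of values $g^{\pm k}(u),g^{\pm k}(v)$ at scales $j-1$ and $j$ lies in a fixed set. Let $\Delta$ be the sup-norm distance of the vector from that set, and put
$$N_j(uv)=(1-\gamma_j^{-20}\Delta)_+ .$$
For $j=1$, use only scale $1$ and multiply by $1\{u,v\in K\}$. For $j>J$, put $N_j=0$. Then $\sum_jN_j\ge1$ on every return arc leaving $U$. By Lemma 3 and (9),
$$\mathbb P(N_1(uv)\ne0)\le\eta,\qquad\mathbb P(N_j(uv)\ne0)\le\gamma_{j-1}\quad(j\ge2). \tag{10}$$
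For each direction of the edge, Lemma 2 shows that $N_j$ has sensitivity at most $Cm_j\gamma_j^{-20}\le\gamma_{j-1}^{-135}$ when $j\ge2$. The sensitivity of $N_1$ is at most $Cd$.

**Step 2: a two-valued function.** Let $e_1,\dots,e_d$ be the unit vectors. Let $b_l=e_{2l-1}+e_{2l}$ for $l\le d/4$. The *representative* of an odd site $z$ is the first of $z+e_d,\dots,z+e_{d-r+1}$ that lies in $K$. Put $F(z)=1$ if the representative exists and lies in $U$, and $F(z)=0$ otherwise.

Put $\Gamma=d^{3r}$. Call a scale $j\ge2$ *late* if $\gamma_{j-1}\le\Gamma^{-2}$, and call all other scales *early*. Give each return arc the weight $\sum_{j\text{ early}}N_j$.

For $u,u'\in K$, let $w(u,u')$ be the least weight of a closed directed walk through both that stays within distance $2r+1$ of $u$. Truncate this at $1$, and use the value $1$ if there is no such walk. For $b=\pm b_l$, let
$$Y_b(z)=1\{z\text{ or }z+b\text{ has no representative}\}+\sum_{u,u'}1\{u,u'\in K\}\,w(u,u').$$
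The sum is over the $r^2$ pairs of candidate representatives of $z$ and $z+b$. For late $j$, let $Y^j(z)$ be the sum of $N_j$ over the edges within distance $2r+2$ of $z$.

A closed walk that meets both $U$ and its complement has an arc leaving $U$. Therefore
$$|F(z)-F(z+b)|\le Y_b(z)+\sum_{j\text{ late}}Y^j(z). \tag{11}$$

Apply Lemma 5 with $\mathcal N$ the union of the supports of the early $N_j$. It gives
$$\mathbb EY_b\le2(1-\rho/2)^r+o(1)+r^{-3}\le2r^{-3}.$$
The balls involved have $o(\Gamma)$ edges. Hence $Y_b$ has sensitivity at most $\Gamma^{272}$. For late $j$, the field $Y^j$ has mean at most $\gamma_{j-1}^{1/2}$ and sensitivity at most $\gamma_{j-1}^{-136}$.

**Step 3: a first majority vote.** Let $k=2000r$, and choose $k$ disjoint classes of vectors $b_l$, each of size $\lfloor d/4k\rfloor$. Let $V$ be the sum of one uniform vector from each class, and let $V'$ be an independent copy. Put $F_1(z)=1$ if $\mathbb E_VF(z+V)\ge1/2$, and $F_1(z)=0$ otherwise. By (11),
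$$\mathbb P(F_1(z)\ne F(z))\le2k\cdot3r^{-3}\le Cr^{-2}. \tag{12}$$

If $F_1(z)\ne F_1(z+b)$, then $F(z+V)\ne F(z+b+V')$ with probability at least $1/2$ over $V,V'$. Join these two sites by $2k+1$ steps: replace the summands one at a time, and then add $b$. Let $W_b(z)$ be the average over $V,V'$ of the sum of the terms $Y_{b'}$ along this path. Define $W_b^j(z)$ in the same way from $Y^j$. Then
$$|F_1(z)-F_1(z+b)|\le(8W_b(z)-1)_++4\sum_{j\text{ late}}W_b^j(z).$$

For large $r$ we have $\mathbb EW_b\le1/16$. Given the direction of a step, its starting point still contains at least $k-1$ independent summands. Lemma 4 therefore gives
$$\operatorname{Var}W_b(z)\le C_r\Gamma^{544}d^{-(k-1)}\le\Gamma^{-100}.$$
Since $(y-\frac12)_+\le y^2/2$, it follows that $\mathbb E(8W_b-1)_+\le32\Gamma^{-100}$.

From now on we use only $b_1,\dots,b_D$, with $D=2020$. Write
$$\partial f(z)=\max_{l\le D}|f(z)-f(z+b_l)| .$$
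Let $j_0$ be the first late scale, and put $\beta_q=\gamma_{j_0+q-2}^{1/3}$. Then $\beta_{q+1}=\beta_q^5$ and $\Gamma^{-10/3}\le\beta_1\le\Gamma^{-2/3}$. Group the early term with the first late one. We obtain nonnegative fields $B_q$ with
$$\partial F_1\le\sum_{q\ge1}B_q,\qquad\mathbb EB_q\le\beta_q,\qquad\text{sensitivity of }B_q\le\beta_q^{-500}. \tag{13}$$

**Step 4: further majority votes.** Let $r_q=\lceil\beta_q^{-1/2}\rceil$. Let $Q_qf(z)$ be the average of $f$ over the box
$$\Big\{z+\sum_{l\le D}n_lb_l:\ 0\le n_l<r_q\Big\}.$$
Put $F_{q+1}=1\{Q_qF_q\ge1/2\}$ and $L_q=2(D+1)r_q$.

Join two independent points of the box by changing one coordinate at a time. Each edge is used with probability at most $r_q^{1-D}$. The argument of Step 3 then gives
$$\partial F_{q+1}\le1\{L_qQ_q\partial F_q\ge1\}.$$

Let $T_q=\prod_{l<q}(2L_lQ_l)$, and define
$$H_1=B_1,\qquad H_{q+1}=(4L_qQ_qH_q-1)_++T_{q+1}B_{q+1}.$$
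For $a,b\ge0$ we have $1\{a+b\ge1\}\le(4a-1)_++2b$. By induction,
$$\partial F_q\le H_q+T_q\sum_{l>q}B_l .$$

For large $d$, we have $\prod_{l\le q}4L_l\le\beta_q^{-1}$ for all $q$. So $H_q$ has sensitivity at most $\beta_q^{-501}$. We claim that $\mathbb EH_q\le2\beta_q^{4/5}$. This holds for $q=1$. If it holds for $q$, then $4L_q\mathbb EH_q\le1/2$, and Lemma 4 gives
$$\mathbb EH_{q+1}\le CL_q^2\,\beta_q^{-1002}\,r_q^{-D}+\beta_q^{-1}\beta_{q+1}\le2\beta_q^4=2\beta_{q+1}^{4/5}.$$
Consequently $\mathbb E\,\partial F_q\le3\beta_q^{4/5}$, and
$$\mathbb P(F_{q+1}(z)\ne F_q(z))\le2Dr_q\,\mathbb E\,\partial F_q\le C\beta_q^{3/10}.$$

Fix an integer combination $y$ of $b_1,\dots,b_D$. Then $\mathbb P(F_q(z)\ne F_q(z+y))\le3\|y\|_1\beta_q^{4/5}$. Take $q$ large, and then $n$ large. With (12), we get
$$\mathbb P(F(z)\ne F(z+y))\le Cr^{-2},$$
where $C$ does not depend on $y$. An even site $u\in K$ is the representative of $u-e_d$. Hence
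$$\mathbb P(u\in U,\ u+y\in K\setminus U)\le Cr^{-2}. \tag{14}$$

**Step 5: conclusion.** Smooth $1_U$ as in Step 1. By (9), this gives a field that differs from $1_U$ by at most $C\gamma_1^2$ in mean, and whose sensitivity is bounded independently of $n$. By Lemma 4, the average of $1_U$ over a large box of sites $u+y$ is within $C\gamma_1^2$ of its mean in $L^1$. Averaging (14) over pairs of sites in this box gives
$$\mathbb P(u\in U)\,\mathbb P(u\in K\setminus U)\le Cr^{-2}.$$
So one factor is at most $C/r$. It remains to treat an odd site $v$.

Suppose $\mathbb P(u\in U)\le C/r$, and fix $\lceil\sqrt r\rceil$ lattice neighbours of $v$. If $v\in U$, then none of them is in $K$, or one is in $U$, or a return arc to one of them leaves $U$. By (10), $\mathbb P(v\in U)\le Cr^{-1/2}$.

Suppose instead that $\mathbb P(u\in K\setminus U)\le C/r$. If $v\in K\setminus U$, then all its $G$-neighbours in $K$ lie outside $U$. For large $t$ and $d$, the probability that $v\in K$ has no such neighbour is at most $1/r$. Cauchy–Schwarz, applied to the degree of $u$, gives $\mathbb P(v\in K\setminus U)\le Cr^{-1/2}$. ∎

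**The small alternative always holds.** Let $\varepsilon=Cr^{-1/2}$ be the bound in Proposition 6, and take $r$ so large that $\varepsilon<\rho/10$. We show by induction that $\operatorname{dens}U_{J,i}\le\varepsilon$.

The sets $S_{J-1}\cap\{g_J^0>\theta_J\}$ and $S_{J-1}\cap\{g_J^0<-\theta_J\}$ are disjoint. By mirror symmetry they have equal densities. With the induction hypothesis, this gives
$$\operatorname{dens}U_{J,0}\le\varepsilon+\tfrac12\operatorname{dens}K<\operatorname{dens}K-\varepsilon .$$
So Proposition 6 forces $\operatorname{dens}U_{J,0}\le\varepsilon$. By (8), increasing $i$ by one raises the density by at most $C\gamma_J^2$. This is too little to cross the gap in Proposition 6, which completes the induction.

The set $K\setminus S_J$ is the union of $U_{J,m_J}$ and its analogue for the sets $A_j^-$. Therefore, for every $J$ and large $n$,
$$\operatorname{dens}(K\setminus S_J)\le2\varepsilon. \tag{15}$$

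**Frozen vertices lie in tight sets.** Call a finite connected set $T$ *tight* if it contains all $G$-neighbours of its even vertices, and $G[T]$ has a matching covering its odd vertices. We also use the word when this holds with the parities exchanged.

Every frozen vertex of $\mathbb Z^d$ lies in a tight set. It suffices to check this for an even vertex $v$.

- Suppose its field is $0$. Let $\Lambda$ be a large box together with the lattice neighbours of its even sites. Take a maximum matching of $G[\Lambda]$ that misses $v$. The vertices reached from $v$ by alternating paths form a tight set.
- Suppose its field is $-1$. Add to the box the neighbours of its odd sites instead, and take any maximum matching. Follow alternating paths that start with the matched edge at $v$. Every even vertex reached is matched, since otherwise $v$ could be uncovered. The vertices reached form a tight set of the second kind.

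Next, on the torus, a tight set $T$ with $|T|\le M$ is disjoint from $\Sigma_J$ once $\gamma_J^{-4}>M(M+1)$. By symmetry, let $T$ be of the first kind. Suppose $w\in T\setminus A_J^+$. Let $g=g_J^k$, where $k$ is the label of $w$.

Choose $a\in[\theta,\theta+M\lambda]$ such that $g$ takes no value in $(a,a+\lambda]$ on $T$. Put $B=T\cap\{g\le a\}$, which contains $w$. The partner of each odd vertex of $B$ is in $B$, so $\sum_B\sigma\ge0$. By (4), edges from even vertices of $B$ to its complement carry no flow. Now (5) gives
$$\delta\le\sum_Bg\le M(M+1)\lambda,$$
contrary to $\delta/\lambda=\gamma_J^{-4}$.

Lying in a tight set of size at most $M$ is a local event, so (15) bounds its density within $K$ on $\mathbb Z^d$ as well. Let $M\to\infty$ with $d$ fixed. Since $\varepsilon$ was arbitrary, on $\mathbb Z^d$ we obtain
$$\lim_{t\to\infty}\limsup_{d\to\infty}\mathbb P(0\in K_t\text{ and }0\text{ is frozen})=0. \tag{16}$$
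As $\rho>0$, this proves part 2 of the theorem.

**The value of the order parameter.** From a root of type $*$ in the tree, follow the unique child of type $*$ until reaching a vertex with at least two such children. This gives an almost surely finite path $v_0,\dots,v_k$. For $i<k$, the other children of $v_i$ have type $-1$. The vertex $v_k$ is in the core of its own subtree.

Fix $\varepsilon'>0$. By local convergence there is $k_0$ such that, for every $t$ and large $d$, the following holds with probability at least $p_3-\varepsilon'$. There is an open path $0=v_0,\dots,v_k$ with $k\le k_0$ such that:

- for $i<k$, every neighbour of $v_i$ in $G-\{v_0,\dots,v_i\}$ other than $v_{i+1}$ is frozen at $-1$ in that graph;
- $v_k$ survives $t$ rounds of leaf removal in $G'=G-\{v_0,\dots,v_{k-1}\}$.

By (1), if the origin is frozen then $v_k$ is frozen in $G'$. For a fixed path, compare with the event that no edge at $v_0,\dots,v_{k-1}$ is open. The expected number of open paths of length $k$ from the origin whose end survives and is frozen in $G'$ is then at most
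$$(2dp)^k(1-p)^{-2dk}\,\mathbb P(0\in K_t\text{ and }0\text{ is frozen}).$$
By (16), $\liminf\Theta(d,p)\ge p_3-\varepsilon'$. Together with (2), which also covers $c\le e$, this proves part 3.

## The frozen phase

In this section we work on $\mathbb Z^d$. Call a finite set $\Pi$ *$\eta$-sparse* if no site has more than $2\eta d$ lattice neighbours in $\Pi$. Let $G^\Pi$ be $G$ with the edges inside $\Pi$ deleted.

**Lemma 7.** *For all $t$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For large $d$ and every $\eta$-sparse $\Pi$, one can couple $G^\Pi$ with independent copies $(G_v)_{v\in\Pi}$ of $G$. With probability at least $1-2\cdot10^{-|\Pi|}$, all but $\varepsilon|\Pi|$ vertices $v\in\Pi$ have the same $t$-ball in $G^\Pi$ and $G_v$, and this ball avoids $\Pi\setminus\{v\}$.*

*Proof.* Explore the $t$-ball of $v$ in $G_v$. Abort if $M$ vertices have been found, or if an open edge to another vertex of $\Pi$ appears. Let $T_v$ be the set of vertices found outside $\Pi$.

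Order $\Pi$. Give each lattice edge not inside $\Pi$ the state seen by the first exploration that examines it, and sample unexamined edges independently. This produces the law of $G^\Pi$. The conclusion holds at $v$ unless its exploration aborts, another exploration aborts by reaching $v$, or $T_v$ meets another $T_{v'}$.

Let $P_j$ be the $j$-step kernel of simple random walk. Sparseness gives $P_j(y,\Pi)\le\eta$ for all $y$ and all $j\ge1$. Counting paths shows that each exploration reaches another vertex of $\Pi$ with probability at most $C_t\eta$. It also shows that $\sum_v\mathbb P(y\in T_v)\le C_t\eta$ for every $y$.

Take $M$ large and then $\eta$ small. By a Chernoff bound, more than $\varepsilon|\Pi|/4$ explorations abort with probability at most $10^{-|\Pi|}$.

Suppose more than $\varepsilon|\Pi|/2$ of the sets $T_v$ meet another. Averaging over bipartitions, some $I\subset\Pi$ has more than $\varepsilon|\Pi|/8$ members whose sets meet $\bigcup_{v\notin I}T_v$. Given this union, those events are independent, and their probabilities sum to at most $C_t\eta M|\Pi|$. The total probability is at most
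$$2^{|\Pi|}(8eC_t\eta M/\varepsilon)^{\varepsilon|\Pi|/8},$$
which is at most $10^{-|\Pi|}$ for small $\eta$. ∎

Now let $c<e$. A *certificate* at $v$ is a finite tree of open edges, rooted at $v$, with two properties. Every vertex at even depth has a child, and vertices at odd depth have no open edges outside the tree.

Leaf removal never deletes a vertex at odd depth while its parent survives. Indeed, the first such vertex would have a child that is a leaf, and the children of that leaf would be earlier examples. By induction on height, a certificate of depth less than $t$ implies $v\notin K_t$.

On the tree, the root has no certificate with probability $e^{-cp_2}=p_2$, and $cp_2<1$. Take $t$ large and $\varepsilon$ small in Lemma 7. We obtain $\eta>0$ and $q<1/c$ such that every $\eta$-sparse $\Pi$ satisfies
$$\mathbb P\big(\text{no }v\in\Pi\text{ has a certificate in }G^\Pi\text{ of depth}<t\text{ avoiding }\Pi\setminus\{v\}\big)\le3q^{|\Pi|}. \tag{17}$$
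Such a certificate is also a certificate in $G$.

The tree has no core, so we can choose $t'\ge t$ with $\mathbb P(0\in K_{t'})<\eta/4$ for large $d$. Call a site *crowded* if it has more than $2\eta d$ lattice neighbours in $K_{t'}$. Split its neighbours into boundedly many groups, each of size a small multiple of $d$. Each group is as sparse as we wish. Lemma 7, with radius $2t'$ and error $\eta/4$, and a Chernoff bound give
$$\mathbb P(0\text{ is crowded})\le e^{-c'd}$$
for some $c'>0$. Crowdedness is determined by the edges within distance $R=2t'+2$.

Suppose an infinite self-avoiding open path in $K_{t'}$ starts at the origin. Choose a maximal set of crowded sites at mutual distances greater than $2R$. Call the balls of radius $4R$ around them *zones*. Follow the path one step at a time. Whenever the current vertex is in a zone, jump instead to the vertex following the last visit of the path to that zone. Stop after $M$ moves.

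Each zone is used at most once. Let $\Pi$ be the set of starting points of ordinary steps. It lies in $K_{t'}$ and outside all zones. No crowded site is adjacent to it, so it is $\eta$-sparse.

Fix an itinerary with these geometric properties. The following events depend on disjoint sets of edges:

- the steps with both ends in $\Pi$ are open;
- the event in (17) occurs;
- each zone centre used is crowded.

A step has $2d$ choices, and a jump with its centre has at most $d^{10R}$. The number of steps that do not end in $\Pi$ is at most one more than the number of jumps. Summing over itineraries bounds the probability of the infinite path by
$$3p^{-1}\big(2dp\,q+p^{-1}d^{10R}e^{-c'd}\big)^M .$$
For large $d$ this tends to $0$ as $M\to\infty$. So all components of $G[K_{t'}]$ are almost surely finite.

Deleting a vertex $v$ affects the first $t'$ rounds only within a bounded distance of $v$. The matching number is the number of deleted stars plus the matching numbers of the remaining components. Hence $h(v;G[\Lambda])$ is constant once $\Lambda$ contains a large neighbourhood of $v$ and of the finitely many components near $v$. Every vertex is therefore frozen. This proves part 1 and completes the proof of the theorem. ∎

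## Conclusion

On bond-diluted $\mathbb Z^d$ with $d$ large, maximum matchings have both a frozen and an unfrozen phase. As $d\to\infty$, the threshold tends to average degree $e$, and the density of unfrozen vertices tends to the cavity value $p_3$. The cavity equations of [1] enter only at the first scale. All later scales are controlled by convexity and symmetry.

The proof gives no explicit bound on the dimension, and it does not reach $d=3$. It does not determine whether the transition is continuous at fixed $d$, and it makes no claim about the number of states. These questions remain to be settled.

## Appendix: connectivity in a shell

We prove Lemma 5 by a two-round exposure, in the manner of [15]. Let $\mathcal S$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $r$ nonzero coordinates. Put $s=|\mathcal S|$ and $\varepsilon=r^{-6}$. The positive constants $c_r,C_r$ depend only on $r$ and $c$.

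**An independent model.** Each $u\in\mathcal S$ is *present* with a common probability at least $\rho/2$. It also has two uniform directions $a_1(u),a_2(u)$, chosen among the $2(d-r)$ signed unit vectors outside its support. All these choices are independent.

A *move of type $i$* leads from $u$ to $u+a_i(u)-b$, where $b$ is any of the $r$ signed unit vectors that sum to $u$. An *arc* is a move between present sites.

*Claim.* There is $\eta_1=\eta_1(r)>0$ such that, for large $d$, the following holds with probability $1-O(\varepsilon)$. After any $\eta_1s$ arcs are deleted, any two sets $Y,Y'$ of at least $\varepsilon s$ present sites are joined by a directed path from $Y$ to $Y'$.

*First round.* Make each site *red* with probability $\rho/4$, and let red sites be present. Given the red set, all sites are present independently, each with probability at least $\rho/4$. Expose the red set and the directions $a_1$, and put $\mu=r\rho/4$.

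Explore type 1 moves through red sites, either forwards or backwards, to a fixed depth $k$. As $d\to\infty$, the explorations converge to branching processes with offspring laws $\mathrm{Bin}(r,\rho/4)$ and $\mathrm{Poisson}(\mu)$. Their sizes have bounded moments, by counting search trees, each of which uses the direction of a site at most once.

Both extinction probabilities are exponentially small in $r$. By the Kesten–Stigum theorem, there is $w_0>0$ such that, for all large $k$, generation $k$ has fewer than $w_0\mu^k$ members with probability less than $\varepsilon^2/4$.

Let $n(w)$ count the sites with a type 1 path of length $k$ to $w$ whose interior is red. By Markov's inequality, the following statements and their backward versions hold with probability $1-O(\varepsilon)$:

- all but $\varepsilon s/2$ sites have at least $w_0\mu^k$ red descendants in generation $k$;
- $\sum_wn(w)^2\le C_r\mu^{2k}s$;
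- the numbers of sites within $k$ backward moves of each site have sum of squares at most $C_{r,k}\,s$.

If $\eta_1$ is small in terms of $r$ and $k$, the last statement and Cauchy–Schwarz show that at most $\varepsilon s/4$ sites meet a deleted arc within $k$ moves. So $Y$ has a subset $Y_0$ of at least $\varepsilon s/4$ sites that meet none and have at least $w_0\mu^k$ red descendants in generation $k$.

Sample $Y_0$ at rate $\mu^{-k}$. Let $\mu^ky(w)$ be the number of sites of $Y_0$ having $w$ as such a descendant. Then $\sum y\ge c_rs$ and $\sum y^2\le C_rs$. The expected number of such descendants of the sample is at least
$$\sum_w\frac{y(w)}{1+y(w)}\ge\frac{(\sum y)^2}{\sum(y+y^2)}\ge c_rs .$$
Hence some sample of size at most $C_r\mu^{-k}s$ has a descendant set $\widehat Y$ of size at least $c_rs$. These constants do not depend on $k$. Every site of $\widehat Y$ can be reached from $Y$ along undeleted arcs.

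Working backwards gives a set $\widehat Y'$ of the same kind, from every site of which $Y'$ can be reached. Given the first round, there are at most $e^{\zeta_ks}$ possible pairs $(\widehat Y,\widehat Y')$, where $\zeta_k\to0$ as $k\to\infty$.

*Second round.* Fix such a pair. All but $o(s^2)$ pairs of sites have disjoint supports. Two such sites are joined by replacing their coordinates one at a time. This sequence is a path of type 2 arcs with probability at least $(\rho/8d)^r$. Since $s$ has order $d^r$, the expected number of type 2 paths of length $r$ from $\widehat Y$ to $\widehat Y'$ is at least $c_rs$.

The expected number of intersecting pairs of such paths is at most $C_rs$. Random thinning therefore shows that the largest vertex-disjoint family has expected size at least $c_rs$. Resampling one site changes this size by at most one. By McDiarmid's inequality, the size is at least $c_rs/2$, except with probability $e^{-c_r's}$.

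Choose $k$ so that $\zeta_k<c_r'/2$, and take a union bound over the pairs. Then choose $\eta_1$ small enough for the first round, and smaller than $c_r/2$. One of the disjoint paths survives the deletion, which proves the claim.

Order the strongly connected components topologically. Apply the claim to the last and the first $\lceil\varepsilon s\rceil$ present sites in this order. It follows that one component contains all but $3\varepsilon s$ present sites.

**Coupling with $G$.** Let $K^\circ$ be the set of vertices of $K$ with at least two $G$-neighbours in $K$. For large $t$ and then large $d$, we have $\operatorname{dens}K^\circ\ge\rho/2$ and $\operatorname{dens}(K\setminus K^\circ)\le\varepsilon^2$. For $u\in K^\circ\cap\mathcal S$, let $a_1(u),a_2(u)$ be the directions to two such neighbours, chosen at random.

A random walk of bounded length from $u\in\mathcal S$ returns to $\mathcal S$ with probability $O(1/d)$. Use the coupling in the proof of Lemma 7, with radius $2t+2$ and no bound on the size of a ball. It makes the balls of all but $o(s)$ sites, in expectation, equal to independent copies.

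By symmetry, the two directions in a copy are within $o(1)$ of independent uniform directions in total variation. So we can couple with the independent model, with $K^\circ$ as the present set, so that only $o(s)$ sites disagree in expectation.

An arc whose ends agree under the coupling gives a path $u\to u+a\to u+a-b$ in $\mathcal D$. Delete the arc if one of its ends disagrees, or if the return arc of this path is in $\mathcal N$. By translation invariance and Cauchy–Schwarz, for odd $v$,
$$\sum_a\mathbb P\big(\{u,u+a\}\text{ open},\ \{u+a,u+a-b\}\in\mathcal N\big)=\mathbb E\big[\deg v;\ \{v,v-b\}\in\mathcal N\big]\le C\sqrt\eta .$$
The expected number of deleted arcs is therefore at most $(Cr\sqrt\eta+o(1))s$. For small $\eta$, the number exceeds $\eta_1s$ with probability at most $\varepsilon$.

Thus, in expectation, all but $C\varepsilon s$ sites of $K\cap\mathcal S$ lie in one strongly connected component. This component uses no return arc from $\mathcal N$ and stays within distance $r+1$ of the origin.

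Choose a uniform pair $u,u'\in\mathcal S$ whose difference has the form prescribed in Lemma 5. Each of $u,u'$ is uniform on $\mathcal S$, so the exceptional event has probability at most $C\varepsilon\le r^{-5}$. By invariance, the same bound holds for every fixed pair of that form. ∎
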